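# Learning Matrix Product Approximations of Arbitrary Quantum States in Polynomial Time from Nearly Linearly Many Copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix product operators (MPOs) and matrix product states (MPSs) allow quantum state tomography with few copies, but a state prepared in the laboratory need not have either form. We give a polynomial-time algorithm that makes no assumption on the unknown $n$-qudit state. For any $k$ and $\epsilon$, it makes adaptive collective measurements on $\widetilde O(dk^2(n+1/\epsilon)/\epsilon^5)$ copies. With probability at least $2/3$, it returns an MPO whose Frobenius error exceeds that of the best MPO of bond dimension $k$ by at most $\epsilon$. The same output predicts, within $\epsilon$, the overlap of the state with every density matrix of bond dimension $k^2$. The algorithm also returns an MPS whose fidelity with the state is at most $\epsilon^2$ below that of the best MPS of bond dimension $k$. The bond dimensions of the outputs exceed $k$ but do not depend on $n$.

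For small fixed $\epsilon$, $k\ge4$ and $n\ge4\lceil\log_dk\rceil$, each of these guarantees requires $\Omega(ndk^2)$ copies, so the sample complexity is optimal up to logarithmic factors. The algorithm reuses the same copies at every site of the chain. It measures them weakly, with a strength set by feedback, and the damage from these measurements is charged to the weight that the compression discards.

## I. Introduction

A system of $n$ qudits with $d$ levels each has a density matrix $\rho\in\mathbb C^{d^n\times d^n}$, which is positive semidefinite (PSD) and has trace one. Quantum state tomography (QST) estimates $\rho$ from measurements on copies of the system. A complete reconstruction takes exponentially many copies, so in one dimension it is customary to fit a *matrix product operator*,
$$O(i_1\cdots i_n,j_1\cdots j_n)=A_1^{i_1,j_1}A_2^{i_2,j_2}\cdots A_n^{i_n,j_n}.$$
The largest side length of the matrices $A_\ell^{i,j}$ is the *bond dimension*. An operator has a representation of bond dimension at most $r$ exactly when its operator Schmidt rank across every cut of the chain is at most $r$. A *matrix product state* is a vector of the analogous form.

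Suppose that $\rho$ is exactly an MPO of bond dimension $r$. Qin et al. [1], improving on [2], proved that $O(nd^2r^2\log n/\epsilon^2)$ single-copy measurements with a suitable spherical design give Frobenius error $\epsilon$. Their estimator solves a nonconvex least-squares problem, and they prove no polynomial bound on the total cost. For pure states that are exactly MPSs of bond dimension $k$, the sequential method of Cramer et al. [3] runs in polynomial time. A recent analysis gives $\widetilde O(n^3d^2k^2)$ copies at fixed accuracy [4, Theorem 1.4].

Tomography is meant to test a device, so an exact model is a strong assumption. In the *agnostic* setting, $\rho$ is arbitrary and the estimate must compete with the best model in a class. Bakshi et al. [5] gave a polynomial-time agnostic learner for MPSs, and Caro, McHugh and Strelchuk [4] extended it to other networks. Cedillo Vayson de Pradenne and Cotler [6] showed how to make the output have bond dimension $k$. These methods use polynomially many copies. If time is ignored, classical shadows [7] and a search over a net need only $\widetilde O(ndk^2)$ copies at fixed accuracy. To our knowledge, no agnostic method has achieved this number of copies in polynomial time.

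### A. Main contributions

We study the following two questions.

1. *Can a matrix product approximation of an arbitrary state be learned in polynomial time from a number of copies nearly linear in $n$?*
2. *What is the optimal dependence on the local dimension and the bond dimension?*

**Table I.** Sample complexity at fixed accuracy. The last three rows use collective measurements and return a larger bond dimension than that of the model.

| Method | Input state | Model | Copies | Time |
|---|---|---|---|---|
| [2] | in the model | MPO state, bond $r$ | $\widetilde O(n^3d^2r^2)$ | no polynomial bound |
| [1] | in the model | MPO state, bond $r$ | $\widetilde O(nd^2r^2)$ | no polynomial bound |
| [3], [4] | in the model | MPS, bond $k$ | $\widetilde O(n^3d^2k^2)$ | polynomial |
| [4], [5] | arbitrary | MPS, bond $k$ | $\mathrm{poly}(n,d,k)$ | polynomial |
| [7] with a net | arbitrary | MPS, bond $k$ | $\widetilde O(ndk^2)$ | exponential |
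| Theorem 1(i) | arbitrary | any MPO, bond $r$ | $\widetilde O(ndr^2)$ | polynomial |
| Theorem 1(ii) | arbitrary | MPO state, bond $r$ | $\widetilde O(ndr)$ | polynomial |
| Theorem 1(iii) | arbitrary | MPS, bond $k$ | $\widetilde O(ndk^2)$ | polynomial |

*Our first contribution, in Section II, is a procedure that learns to compress the chain while reusing one batch of copies at all sites.* A sequential learner feeds the sites into a small register and decides at each site what to discard. It can afford an error of about $1/n$ per site, which takes about $n$ copies. With fresh copies at each site, the total is quadratic in $n$. We instead couple all copies weakly to a pointer qubit. A feedback rule makes the coupling strong in nearly empty directions of the register and weak in occupied ones. The copies become entangled with each other, and our analysis does not assume that they remain independent.

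*Our second contribution, in Section III, is a set of recovery guarantees for arbitrary states, with a matching lower bound.* At small fixed accuracy, the last three rows of Table I are optimal up to logarithms, in the parameter range of Theorem 2. In particular, competing with all MPOs costs quadratically many copies in $r$, while competing with physical MPO states costs linearly many.

Several ingredients come from earlier work.

- Sequential compression goes back to [3].
- Removing equal weight from all directions is the idea of Liberty's Frequent Directions sketch [8]. The closest result is [6, Theorem 2.4], which uses such shrinkage to compress a *classically known* vector with an error independent of $n$. Our Lemma 4 follows the same principle.
- Reusing copies through weak collective measurements is an established technique in shadow tomography [9]–[11].
- Our feedback rule is analogous to private preconditioning [12], and our comparison with an unmeasured copy is analogous to leave-one-out stability in adaptive data analysis [13].

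The main new steps are Lemmas 1 and 2.

The result has some limitations. Unlike [1], we store many copies and measure them jointly, and our dependence on $\epsilon$ is worse. The polynomial in the running time has high degree. As in [1], an additive Frobenius guarantee is informative only when $\|\rho\|_F$ exceeds the accuracy.

### B. Notation

We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle X,Y\rangle=\operatorname{tr}(X^\dagger Y)$. An operator on a subsystem is extended by the identity. The notation $\widetilde O$ hides logarithmic factors. Time counts arbitrary two-qubit gates, single-qubit measurements and exact arithmetic operations, with standard matrix decompositions charged at polynomial cost.

We pad each qudit to $q=\lceil\log_2d\rceil$ qubits and extend operators by zero. We put
$$\bar n=nq,\qquad \bar k=2^{q/2}k\le\sqrt{2d}\,k .$$

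## II. Weak Collective Measurements with Feedback

Fix a power of two $\chi\ge2$, a number $\alpha\in(0,1]$ and a number of copies $M\ge3$. Throughout,
$$D=2\chi,\qquad \gamma=\frac\alpha D,\qquad t=\frac c{M^2},\qquad \frac M{\log M}\ge\frac{\bar nD^2}{\alpha},\tag{1}$$
where $c>0$ is a sufficiently small absolute constant.

**Filters.** Each copy has a register and a flag, which is initially *active*. For $0\preceq\Lambda\preceq I$, the *filter with loss $\Lambda$* acts separately on each active copy. The Kraus operator $(I-\Lambda)^{1/2}$ keeps the copy active, and the Kraus operator $\Lambda^{1/2}$ makes it inactive for good. The controller of the sweep below never reads the flags. Observables on the register are extended by zero on inactive copies.

Suppose that we knew the marginal $B$ of an active register, and that $\lambda$ is its $(\chi+1)$-st eigenvalue. We could subtract $\lambda$ from all eigenvalues of $B$, stopping at zero. This leaves rank at most $\chi$. The removed part has spectral norm $\lambda$ and trace at least $\chi\lambda$, so its spectral norms sum to at most $1/\chi$ over the entire chain. Our aim is to achieve this without knowing $B$.

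**Weak measurements.** For a register observable $H$, let $\mathcal N(H)=\sum_aH_a$ be its sum over the copies. We use the two-outcome measurement with Kraus operators $\kappa_s(Dt\,\mathcal N(H))$, where
$$\kappa_s(z)=\frac{\cos z+s\sin z}{\sqrt2},\qquad s=\pm1 .$$
To implement it, prepare a pointer qubit at angle $\pi/4$, let each copy rotate it by the angle $-DtH_a$, and measure it. We will use the identities
$$\sum_s s\,\kappa_s(z)^2=\sin2z,\qquad \sum_s\kappa_s(z)\kappa_s(z')=\cos(z-z').\tag{2}$$

**Algorithm 1 (Sweep).** Give each copy a register $\mathbb C^\chi$ in a fixed pure state. For $i=1,\dots,\bar n$, do the following.

1. Join qubit $i$ to the register, which now has dimension $D$. Set the classical $D\times D$ matrix $\Gamma$ to $I/(2M)$.
2. While $\operatorname{tr}\Gamma\le3D\gamma/4$, perform a *round*:
   - (a) Apply the filter with loss $t^2\Gamma/\gamma$.
   - (b) Draw $G$ uniformly from the $D^2$ Hermitian Pauli strings. With $R=\Gamma^{1/2}$ and $H=RGR$, make the weak measurement and obtain $s$.
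   - (c) Compute $\widetilde\Gamma=R\exp(4t^2I-stG)R$. Lower every eigenvalue of $\widetilde\Gamma$ that exceeds $\gamma$ to $\gamma$, and call the result $\Gamma$.
3. Apply the filter whose loss is the projector $Q$ onto the top $\chi$ eigenvectors of $\Gamma$. Identify $\ker Q$ with $\mathbb C^\chi$ by a known unitary.

The matrix $\Gamma$ grows in every direction until the measurement outcomes push it back. It therefore becomes large only in directions of little weight, and Step 3 discards those directions.

The *transcript* is the list of pairs $(G,s)$. Number all filters in Steps 2(a) and 3 consecutively, and let $\Lambda_j$ be the loss of filter $j$. Let $B_j$ be the subnormalized marginal of one active register just before this filter, conditioned on the transcript so far. By symmetry, it is the same for all copies.

**Lemma 1.** *Under (1), run Algorithm 1 on $m\in\{M,M+1\}$ copies of any state, keeping the parameters defined by $M$. The expected number of rounds is $O(M^5)$, and*
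$$\mathbb E\sum_j\big\|\Lambda_j^{1/2}B_j\Lambda_j^{1/2}\big\|\le\frac{1500}\chi .$$

The proof is in Appendix A.

Lemma 1 concerns the measured copies, and we need a statement about fresh ones. Consider a copy that undergoes the same filters and identifications but is never coupled to the pointer. Let $K_j$ be the contraction applied to its active branch before filter $j$, and let $K$ be the final contraction. Then $K$ is a $\chi\times2^{\bar n}$ matrix, known explicitly as a chain of $\bar n$ contractions of size $\chi\times2\chi$. With $X_j=\Lambda_j^{1/2}K_j$, telescoping gives
$$E:=I-K^\dagger K=\sum_jX_j^\dagger X_j .\tag{3}$$
Let $\rho_j$ be the marginal of $\rho$ on the qubits read before filter $j$.

**Lemma 2.** *Under (1), run Algorithm 1 on $M$ copies of any state $\rho$. There are transcript-dependent operators $Y_j,Z_j$, from the qubits already read to the register, such that $X_j=Y_j+Z_j$ and*
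$$\mathbb E\sum_j\|Y_j\rho_jY_j^\dagger\|\le\frac{1500}\chi,\qquad \mathbb E\sum_j\|Z_j\rho^{1/2}\|_F^2\le\alpha^2 .$$

The proof is in Appendix B. The operators $Y_j$ and $Z_j$ are used only in the analysis.

## III. Stable Recovery of Matrix Product Approximations

We now show that $\widetilde\rho=K^\dagger K\rho K^\dagger K$ retains everything about $\rho$ that an MPO of small bond dimension can detect. For physical MPO states, we first record an inequality that exploits positivity. It has the form of the reduction criterion for Schmidt number [14].

**Lemma 3.** *If a bipartite PSD operator $\sigma$ has operator Schmidt rank at most $r$ and left marginal $\sigma_L$, then $\sigma\preceq\sqrt r\,\sigma_L\otimes I$.*

The proof is in Appendix C. For a completed sweep, define
$$\delta=\Big(\bar k\sum_j\|Y_j\rho_jY_j^\dagger\|\Big)^{1/2}+\Big(\sum_j\|Z_j\rho^{1/2}\|_F^2\Big)^{1/2}.\tag{4}$$

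**Lemma 4.** *For every MPO $O$ of bond dimension at most $k$ and every density matrix $\sigma$ of bond dimension at most $k^2$,*
$$\|\rho^{1/2}EO\|_F\le\delta\,\|E^{1/2}O\|_F,\qquad \|\rho^{1/2}E\sigma^{1/2}\|\le\delta .$$

The proof is in Appendix D. The lemma is deterministic, so no union bound over MPOs is needed.

**The estimator.** It remains to estimate the $\chi\times\chi$ matrix $\tau=K\rho K^\dagger$. We use the standard linear estimator for $2$-designs [7], [15]. Apply $K$ to a fresh copy. If the copy stays active, measure its register in a random Clifford basis and record $(\chi+1)ww^\dagger-I$, where $w$ is the observed basis vector. Otherwise record zero.

Let $\bar\tau$ be the average record, let $w_1$ be a top unit eigenvector of $\bar\tau$, and let $\widehat\tau$ be the Frobenius projection of $\bar\tau$ onto the PSD matrices of trace at most one. We output
$$\widehat\rho=K^\dagger\widehat\tau K,\qquad \widehat\psi\propto K^\dagger w_1,\tag{5}$$
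both restricted to the unpadded space. If the latter vector is zero, $\widehat\psi$ is any product state.

**Main results.** Let $\mathrm{OPT}_k(\rho)$ be the maximum of $\phi^\dagger\rho\phi$ over unit MPSs $\phi$ of bond dimension at most $k$.

**Theorem 1 (Stable recovery for arbitrary states).** *Let $n,k\ge1$, $d\ge2$ and $0<\epsilon<1$. There is an algorithm that runs in time $\mathrm{poly}(n,d,k,1/\epsilon)$ and makes adaptive collective measurements on*
$$O\left(\frac{dk^2}{\epsilon^5}\Big(n\log d+\frac1\epsilon\Big)\log\frac{ndk}\epsilon\right)\tag{6}$$
*copies of an arbitrary $n$-qudit state $\rho$. It outputs a PSD MPO $\widehat\rho$ of trace at most one and bond dimension $O(dk^2/\epsilon^4)$, and a unit MPS $\widehat\psi$ of bond dimension $O(\sqrt d\,k/\epsilon^2)$. With probability at least $2/3$, all of the following hold.*

*(i) For every MPO $O$ of bond dimension at most $k$,*
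$$|\langle O,\widehat\rho-\rho\rangle|\le\epsilon\|O\|_F,\qquad \|\widehat\rho-\rho\|_F\le\|O-\rho\|_F+\epsilon .$$

*(ii) For every density matrix $\sigma$ of bond dimension at most $k^2$,*
$$|\langle\sigma,\widehat\rho-\rho\rangle|\le\epsilon,\qquad \|\widehat\rho-\rho\|_F\le\|\sigma-\rho\|_F+2\sqrt\epsilon .$$

*(iii) $\widehat\psi^\dagger\rho\,\widehat\psi\ge\mathrm{OPT}_k(\rho)-\epsilon^2$.*

The proof is in Appendix E. In the setting of [1], we may take $O=\rho$ in (i) or $\sigma=\rho$ in (ii). When the model is wrong, its error enters with constant one. Part (iii) solves agnostic MPS tomography with additive error $\eta\ge n^{-2}$ from $\widetilde O(ndk^2/\eta^{5/2})$ copies.

Part (ii) includes $\sigma=\phi\phi^\dagger$ for every unit MPS $\phi$ of bond dimension at most $k$. The classical optimizer of [6] can therefore be run on $\widehat\rho$ without further measurements.

**Corollary 1.** *From the number of copies in (6), one can find, with probability at least $2/3$, a unit MPS $\phi$ of bond dimension at most $k$ with $\phi^\dagger\rho\phi\ge\mathrm{OPT}_k(\rho)-6\epsilon$. The time is polynomial in $n$ for fixed $d$, $k$ and $\epsilon$.*

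The proof is also in Appendix E. For qubits, $k=1$ and fixed accuracy, this finds a nearly closest product state from $O(n\log n)$ copies.

**Lower bound.** The dependence on $n$, $d$ and $k$ cannot be improved beyond logarithms, even with unlimited computation.

**Theorem 2 (Sample complexity lower bound).** *Let $k\ge4$, $n\ge4\lceil\log_dk\rceil$ and $\epsilon\le10^{-4}$. Suppose that a procedure achieves any one of the five guarantees in Theorem 1 with probability at least $2/3$ for every $\rho$. Then it uses $\Omega(ndk^2)$ copies, whatever its measurements and the form of its output.*

The proof is in Appendix F. The larger Cramér–Rao bound in [1, Theorem 3] does not conflict with Theorem 1. It concerns unbiased estimators, the trace norm and the limit of many copies.

## IV. Conclusion

With collective measurements, a matrix product approximation of any quantum state can be learned in polynomial time. At small fixed accuracy and in the range of Theorem 2, the number of copies is optimal up to logarithms. We have not determined the optimal dependence on $\epsilon$, or whether the logarithms in (6) are necessary. We also leave open whether single-copy measurements can achieve the same number of copies in polynomial time.

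## Appendix A: Proof of Lemma 1

Let $\langle\cdot\rangle$ denote expectation in the state of the $m$ copies conditioned on the current transcript. Let $B$ be the current active marginal, and put $C=mRBR$. Permutation invariance gives $\langle\mathcal N(RXR)\rangle=\operatorname{tr}(XC)$ for every $X$.

By (1) and Step 2(c), we always have $0\prec\Gamma\preceq\gamma I\preceq I/D$ and $D<M\le m\le2M$. A random Pauli string satisfies
$$\mathbb E\,G\otimes G=\frac{\mathrm{SWAP}}D,\qquad \mathbb E\,GXG=\frac{\operatorname{tr}X}D\,I.\tag{7}$$

**Step 1: A moment that controls $\|C\|$.** For an ordered tuple $S$ of $\ell$ distinct copies, let $P_S$ be the projector onto the symmetric subspace of their registers. Define
$$F_\ell(\Gamma)=\frac1{d_\ell}\sum_{|S|=\ell}\Gamma^{\otimes S}P_S,\qquad d_\ell=\binom{D+\ell-1}\ell,$$
and
$$f=\langle F_D(\Gamma)\rangle,\qquad u=f^{1/D}.$$
The map $F_\ell$ is monotone in the PSD order, because tensor powers of PSD matrices are monotone and commute with $P_S$.

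These operators have a probabilistic meaning. Draw a uniform unit vector $g\in\mathbb C^D$, put $v=Rg$, and let $\xi$ be the outcome of measuring $\mathcal N(vv^\dagger)$. Then $\xi$ is a nonnegative integer multiple of $\|v\|^2\le1/D$. The observable $\sum_{|S|=\ell}(vv^\dagger)^{\otimes S}$ takes the value
$$\xi^{(\ell)}=\prod_{a=0}^{\ell-1}\big(\xi-a\|v\|^2\big)\ge0 .$$
The average of $(gg^\dagger)^{\otimes S}$ is $P_S/d_\ell$, so $\mathbb E\,\xi^{(\ell)}=\langle F_\ell\rangle$. The product formula gives
$$(\xi-1)_+^D\le\xi^{(D)}\le\xi^D,\qquad \xi^{(D+1)}\ge\big(\xi^{(D)}\big)^{1+1/D}-\xi^{(D)}.\tag{8}$$
Since $\xi\le m\|\Gamma\|$, we always have $u\le M$, and $u\le1$ when a new qubit has just been joined.

For fixed $g$, we have $\mathbb E[\xi\mid g]=g^\dagger Cg$. Also $(gg^\dagger)^{\otimes S}\preceq P_S$, so $\mathbb E[\xi^{(D)}\mid g]\le d_Df\le4^Df$. Jensen's inequality and (8) yield
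$$\|C\|\le1+4u.\tag{9}$$

We also need the inequality
$$\Big\langle2F_{D+1}-\frac1DF_D\,\mathcal N(\Gamma)\Big\rangle\ge f^{1+1/D}-3f.\tag{10}$$
The operator $\mathcal N(\Gamma)$ commutes with each $F_\ell(\Gamma)$, and the right side is convex in $f$. It is therefore enough to treat a state supported in one eigenspace of $\mathcal N(\Gamma)$, say with eigenvalue $Dx$. For such a state, $\mathbb E\,\xi=x$. By (8) and Jensen's inequality, $x\le1+f^{1/D}$ and $\langle F_{D+1}\rangle\ge f^{1+1/D}-f$. These two bounds give (10).

**Step 2: The feedback keeps $u$ small.** We claim that the value $u'$ after one round satisfies, conditionally on the transcript before that round,
$$\mathbb E\,u'\le(1-t^2)u+60t^2.\tag{11}$$
In the Heisenberg picture, Step 2(a) replaces $F_D(\Gamma)$ by $F_D(\Gamma-t^2\Gamma^2/\gamma)$, so it does not increase $u$. Neither does lowering the eigenvalues of $\widetilde\Gamma$. It remains to analyze the measurement and the change from $\Gamma$ to $\widetilde\Gamma$.

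Fix $S$ with $|S|=D$, and set
$$U_S=R^{\otimes S}P_S,\qquad G_S=\sum_{a\in S}G_a,\qquad A=\sum_{a\in S}(\Gamma G)_a,\qquad N=\sum_{b\notin S}H_b .$$
Since $RH=(\Gamma G)R$, we have $U_S\,\mathcal N(H)=(A+N)U_S$. Moreover,
$$\widetilde\Gamma^{\otimes S}P_S=e^{4Dt^2}U_Se^{-stG_S}U_S .$$
The expected new value of $f$ is therefore at most $e^{4Dt^2}d_D^{-1}\sum_S\langle U_SW_SU_S\rangle$, where
$$W_S=\mathbb E_G\sum_s\kappa_s\big(Dt(A+N)\big)^\dagger\,e^{-stG_S}\,\kappa_s\big(Dt(A+N)\big).$$

Replacing $s$ by $-s$ shows that $W_S$ is even in $t$. We have $\|D(A+N)\|\le2M$ and $\|G_S\|\le M$. The Taylor remainder after second order thus has norm $O(M^4t^4)=O(c^2t^2)$. Because $N$ is Hermitian and commutes with $A$, $A^\dagger$ and $G_S$, the expansion reads
$$\begin{aligned}W_S=I&+t^2\,\mathbb E_G\Big[D^2\Big(A^\dagger A-\tfrac12A^2-\tfrac12A^{\dagger2}\Big)+\tfrac12G_S^2-D(A^\dagger G_S+G_SA)\Big]\\&-2Dt^2\,\mathbb E_G[G_SN]+O(c^2t^2).\end{aligned}$$

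Expand each product in the first bracket as a double sum over $S$. It has $D$ diagonal terms and fewer than $D^2$ off-diagonal terms, and (7) gives each off-diagonal term a factor $1/D$. Hence:

- the averages of $A^\dagger A$, $A^2$ and $A^{\dagger2}$ have norm at most $2/D$;
- the average of $G_S^2$ has norm at most $2D$;
- the averages of $A^\dagger G_S$ and $G_SA$ have norm at most $2$.

The averaged first bracket therefore has norm at most $4D+D+4D=9D$.

For the remaining term, (7) gives $\mathbb E_G[G_aH_b]=R_b\,\mathrm{SWAP}_{ab}R_b/D$. We combine this with
$$\sum_{a\in S}\mathrm{SWAP}_{ab}P_S=(D+1)P_{S\cup b}-P_S,\qquad (D+1)d_{D+1}=2Dd_D,$$
and obtain
$$\begin{aligned}\frac1{d_D}\sum_SU_S\,\mathbb E_G[G_SN]\,U_S&=2F_{D+1}-\frac1{Dd_D}\sum_S\Gamma^{\otimes S}P_S\sum_{b\notin S}\Gamma_b\\&\succeq2F_{D+1}-\frac1DF_D\,\mathcal N(\Gamma).\end{aligned}$$
The last step holds because $\Gamma^{\otimes S}P_S$ and $\sum_{a\in S}\Gamma_a$ are commuting PSD operators. By (10), the expectation of this operator is at least $f(u-3)$.

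For small $c$, it follows that
$$\mathbb E\,f'\le e^{4Dt^2}f\,\big[1+Dt^2(16-2u)\big]\le f\,e^{Dt^2(20-2u)}.$$
Jensen's inequality gives $\mathbb E\,u'\le u\,e^{t^2(20-2u)}$. Since $u\le M$ and $t=c/M^2$, this is at most $u+t^2[u(20-2u)+1]$. Finally, $u(20-2u)+1\le60-u$ for all real $u$, which proves (11).

**Step 3: Each round makes progress or discards weight.** Define
$$\Phi(\Gamma)=\log\det(\Gamma/\gamma)-\operatorname{tr}\Gamma/\gamma .$$
We always have $\Phi\le-D$, and initially $\Phi\ge-D\log M-D$. Lowering eigenvalues to $\gamma$ does not decrease $\Phi$. We claim that in each round
$$\mathbb E\,\Phi'-\Phi\ge t^2\big(D/2-2\operatorname{tr}C\big).\tag{12}$$
Step 2(a) does not increase $\operatorname{tr}C$, so we may evaluate $C$ after that step.

The log determinant changes by $4Dt^2-st\operatorname{tr}G$. The trace of $G$ vanishes unless $G=I$, which has probability $D^{-2}$. In that case $\mathcal N(H)\succeq0$, and (2) gives $\mathbb E[s\mid G]\le2Dt\operatorname{tr}C$. The expected change is thus at least $4Dt^2-2t^2\operatorname{tr}C$.

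For the trace term,
$$\operatorname{tr}\widetilde\Gamma=e^{4t^2}\big(\cosh t\,\operatorname{tr}\Gamma-s\sinh t\,\operatorname{tr}(G\Gamma)\big).$$
By (2), $\mathbb E[s\mid G]=2Dt\operatorname{tr}(GC)+O(M^3t^3)$. Then (7) gives
$$\mathbb E[s\operatorname{tr}(G\Gamma)]=2t\operatorname{tr}(\Gamma C)+O(M^3t^3)\operatorname{tr}\Gamma .$$
The first term is nonnegative, so $\mathbb E\operatorname{tr}\widetilde\Gamma\le(1+4.6t^2)\operatorname{tr}\Gamma$ for small $c$. A round takes place only if $\operatorname{tr}\Gamma/\gamma\le3D/4$. Since $4-4.6\cdot\frac34>\frac12$, we obtain (12).

**Step 4: Summation.** Let $T$ be $t^2$ times the total number of rounds. The following sums are first taken over a bounded number of rounds and then extended by monotone convergence.

Step 2(a) deactivates a given copy with probability $t^2\operatorname{tr}C/(\gamma m)$. A copy is deactivated at most once, so $\mathbb E\sum_{\text{rounds}}t^2\operatorname{tr}C\le\gamma m$. The net increase of $\Phi$ at each qubit is at most $D\log M$. Summing (12) and using (1), we get
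$$\mathbb E\,T\le2\bar n\log M+\frac{4\gamma m}D\le\frac{6\gamma m}D .$$
In particular, the expected number of rounds is $O(M/t^2)=O(M^5)$.

Let $u_i$ be the value of $u$ when the loop at qubit $i$ ends. Summing (11) gives
$$\mathbb E\Big[\sum_{\text{rounds}}t^2u+\sum_iu_i\Big]\le\bar n+60\,\mathbb E\,T .$$

A filter in Step 2(a) contributes $t^2\|C\|/(\gamma m)$ to the sum in the lemma. When the loop ends, $\operatorname{tr}\Gamma>3D\gamma/4$ and $\Gamma\preceq\gamma I$. Hence at least $\chi$ eigenvalues of $\Gamma$ are at least $\gamma/2$. It follows that $Q\preceq2\Gamma/\gamma$, so Step 3 contributes at most $2\|C\|/(\gamma m)$. By (9) and $\bar n\le\gamma m/D$, the expected total is at most
$$\frac2{\gamma m}\big(5\bar n+241\,\mathbb E\,T\big)\le\frac{1451}\chi .\qquad\blacksquare$$

## Appendix B: Proof of Lemma 2

We compare two runs with the same classical control rules. Each has $M$ ordinary copies and one extra copy. In the first run, the extra copy is filtered but never coupled to the pointer, so the transcript is distributed as in the actual algorithm. In the second run, all $M+1$ copies are coupled to the pointer.

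Purify the ordinary copies and dilate their filters to isometries. Let $y$ denote a partial transcript, together with the position in the program.

- In the first run, let $e_y$ be the unnormalized joint vector of the ordinary copies and their environments. The probability of $y$ is $\|e_y\|^2$. The branch in which the extra copy is active is the linear map $K_y\otimes e_y$ applied to its input.
- In the second run, let $W_y$ be the corresponding linear map, and let $p_y$ be the probability of $y$. The marginal of $W_y\rho W_y^\dagger$ on the extra register is $p_yB_y$, where $B_y$ is the conditional marginal in Lemma 1 with $m=M+1$.

Put $\Xi_y=W_y-K_y\otimes e_y$. After any fixed number of operations, define
$$J=\sum_y\|\Xi_y\rho^{1/2}\|_F^2,$$
leaving finished branches unchanged. Initially $J=0$. Joining a qubit or changing the basis of the register preserves $J$. A filter multiplies $\Xi_y$ by $(I-\Lambda_y)^{1/2}$ on the extra register and by an isometry on the ordinary copies. It therefore *decreases* $J$ by
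$$\sum_y\|\Lambda_y^{1/2}\Xi_y\rho^{1/2}\|_F^2.\tag{13}$$

Now consider a weak measurement. Write $x=(K_y\otimes e_y)\rho^{1/2}$ and $x'=W_y\rho^{1/2}$. The squared norm of each is preserved when summed over the outcomes. The arguments of $\kappa_s$ in the two runs commute and differ by $DtH$ on the extra register. By (2), the inner product $\langle x,x'\rangle$ becomes $\langle x,(I-\Theta)x'\rangle$, where $\Theta=I-\mathbb E_G\cos(DtH)$. By (7),
$$0\preceq\Theta\preceq\frac{D^2t^2}2\,\mathbb E_GH^2=\frac{Dt^2\operatorname{tr}\Gamma}2\,\Gamma\preceq\frac{\alpha^2}2\Lambda,$$
where $\Lambda=t^2\Gamma/\gamma$ is the loss of the preceding filter. This branch thus increases $J$ by
$$2\operatorname{Re}\langle x,\Theta x'\rangle\le\frac{\alpha^2}2\big(\langle x,\Lambda x\rangle+\langle x',\Lambda x'\rangle\big).$$

Since $\Lambda(I-\Lambda)\preceq\Lambda$, each term in parentheses is at most the probability, in its own run, that this branch occurs and the preceding filter deactivates the extra copy. These probabilities sum to at most one in each run. All increases of $J$ therefore total at most $\alpha^2$. As $J\ge0$, the decreases (13) also total at most $\alpha^2$.

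For $e_y\ne0$, define
$$L_y=\frac{(I\otimes e_y^\dagger)W_y}{\|e_y\|^2},\qquad Y_y=\Lambda_y^{1/2}L_y,\qquad Z_y=\Lambda_y^{1/2}(K_y-L_y).$$
These operators act only on the qubits already read, whose marginal we denote by $\rho_y$. Projecting the ordinary copies onto the unit vector $e_y/\|e_y\|$ gives
$$\|e_y\|^2\,\|Z_y\rho^{1/2}\|_F^2\le\|\Lambda_y^{1/2}\Xi_y\rho^{1/2}\|_F^2,\qquad \|e_y\|^2\,L_y\rho_yL_y^\dagger\preceq p_yB_y .$$
Sum the first inequality over all $y$ that precede a filter. This proves the bound on $Z_j$. Conjugate the second inequality by $\Lambda_y^{1/2}$, take spectral norms, and sum. Lemma 1 with $m=M+1$ then proves the bound on $Y_j$. $\blacksquare$

## Appendix C: Proof of Lemma 3

We first show that $\|\sigma\|\le\sqrt r\,\|\sigma_L\|$. Let $\sum_{a=1}^ps_a|a\rangle|a\rangle$ be the Schmidt decomposition of a top unit eigenvector of $\sigma$, with $s_1$ the largest coefficient. Let $\Pi$ project onto the span of its right Schmidt vectors. Define a linear map on $p\times p$ matrices by
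$$\Psi(|a\rangle\langle b|)=\Pi(\langle a|\otimes I)\,\sigma\,(|b\rangle\otimes I)\Pi .$$
Its Choi matrix is a local compression of $\sigma$. Hence $\Psi$ is completely positive and has rank at most $r$ as a linear map.

For $X\succeq0$, we have $\operatorname{tr}\Psi(X)\le\|\sigma_L\|\operatorname{tr}X$. Iterating this bound shows that the spectral radius of $\Psi$ is at most $\|\sigma_L\|$. The trace of $\Psi$ as a linear map is $\sum_{a,b}\langle aa|\sigma|bb\rangle$, so
$$\|\sigma\|\Big(\sum_as_a\Big)^2\le\sum_{a,b}\langle aa|\sigma|bb\rangle\le r\|\sigma_L\|.$$
Taking the left marginal of the top eigenvector also gives $\|\sigma\|s_1^2\le\|\sigma_L\|$. Multiply these inequalities and use $s_1\sum_as_a\ge\sum_as_a^2=1$. The result is $\|\sigma\|^2\le r\|\sigma_L\|^2$.

Now apply this bound to $(\sigma_L^{-1/2}\otimes I)\sigma(\sigma_L^{-1/2}\otimes I)$, with the inverse taken on the support. This operator has operator Schmidt rank at most $r$, and its left marginal is a projector. Its norm is therefore at most $\sqrt r$, which is the claim. $\blacksquare$

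## Appendix D: Proof of Lemma 4

Put $b_j=\|Y_j\rho_jY_j^\dagger\|$ and $z_j=\|Z_j\rho^{1/2}\|_F$. Suppose that $h$ of the $q$ qubits of the current qudit have been read before filter $j$.

**General MPOs.** Split the row indices of $O$ into read and unread qubits. Split its column indices either just before or just after the current qudit. Moving one binary index across a cut at most doubles the rank. The two choices thus give Schmidt ranks at most $k2^h$ and $k2^{q-h}$, and one of these is at most $\bar k$.

The operator $X_j$ acts only on the read row indices. For that choice of split, we can therefore write
$$X_jO=\sum_{\ell\le\bar k}s_\ell\,A_\ell\otimes A'_\ell,\qquad \|A_\ell\|_F=\|A'_\ell\|_F=1,\qquad \sum_\ell s_\ell^2=\|X_jO\|_F^2,$$
where $s_\ell\ge0$ and each $A_\ell$ maps into the register. Since $\|A'_\ell\|\le1$,
$$\big\|(A_\ell\otimes A'_\ell)^\dagger Y_j\rho^{1/2}\big\|_F^2\le\operatorname{tr}\big(A_\ell A_\ell^\dagger Y_j\rho_jY_j^\dagger\big)\le b_j .$$
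Using $X_j=Y_j+Z_j$ and $\sum_\ell s_\ell\le\sqrt{\bar k}\,\|X_jO\|_F$, we obtain
$$\big\|(X_jO)^\dagger X_j\rho^{1/2}\big\|_F\le\|X_jO\|_F\Big(\sqrt{\bar kb_j}+z_j\Big).$$
By (3), $\sum_j\|X_jO\|_F^2=\|E^{1/2}O\|_F^2$. Summing over $j$ and applying Cauchy–Schwarz proves the first inequality.

**Density matrices.** Across the cut between read and unread qubits, $\sigma$ has operator Schmidt rank at most $k^2\min(4^h,4^{q-h})\le\bar k^2$. Let $\phi=\sigma^{1/2}v$ for a unit vector $v$. By Lemma 3,
$$\phi\phi^\dagger\preceq\sigma\preceq\bar k\,\sigma_L\otimes I .$$
Hence $\phi=(\sigma_L^{1/2}\otimes I)\zeta$ for a vector $\zeta$ with $\|\zeta\|^2\le\bar k$.

View these vectors as matrices across the cut. The trace norm of a product is at most the product of the Frobenius norms. The Schmidt coefficients of $X_j\phi$ therefore sum to at most $\sqrt{\bar k}\,\|X_j\sigma^{1/2}\|_F$. Every unit product vector $a\otimes a'$ satisfies $\|\rho^{1/2}(Y_j^\dagger a\otimes a')\|^2\le b_j$. Also $\|X_j\phi\|\le\|X_j\sigma^{1/2}\|_F$. It follows that
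$$\|\rho^{1/2}X_j^\dagger X_j\phi\|\le\|X_j\sigma^{1/2}\|_F\Big(\sqrt{\bar kb_j}+z_j\Big).$$
Since $\sum_j\|X_j\sigma^{1/2}\|_F^2=\operatorname{tr}(E\sigma)\le1$, summation gives $\|\rho^{1/2}E\phi\|\le\delta$. $\blacksquare$

## Appendix E: Proofs of Theorem 1 and Corollary 1

We work in the padded space. Restricting $\widehat\rho$ to the original space preserves its inner products with $O$ and $\sigma$, and does not increase its distance from $\rho$.

**Step 1: Parameters.** Let $\chi$ be the least power of two above $10^6\bar k/\epsilon^2$, let $\alpha=\epsilon/26$, and let $M\ge3$ be the least integer satisfying (1). By Lemma 2 and Markov's inequality, with probability at least $0.8$,
$$\delta\le\sqrt{15000\,\bar k/\chi}+\sqrt{10}\,\alpha\le\epsilon/4 .$$

Next we bound the error of $\bar\tau$. By the $2$-design property, the expectation of $ww^\dagger$, counted as zero for inactive copies, is $(\tau+I\operatorname{tr}\tau)/(\chi+1)$. Each record therefore has mean $\tau$, norm at most $\chi$, and second moment
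$$(\chi-1)(\tau+I\operatorname{tr}\tau)+I\operatorname{tr}\tau\preceq2\chi I .$$
For $M_1$ records and $0<\nu\le1$, the matrix Bernstein inequality [16] gives
$$\mathbb P\big(\|\bar\tau-\tau\|>\nu\big)\le2\chi\exp\Big(-\frac{M_1\nu^2}{6\chi}\Big).$$
Take $\nu=\epsilon/(4\sqrt\chi)$. With $M_1=O(\chi^2\log\chi/\epsilon^2)$, we then have, with probability at least $0.9$,
$$\|\bar\tau-\tau\|\le\frac{\epsilon^2}4,\qquad \|\widehat\rho-\widetilde\rho\|_F\le\|\widehat\tau-\tau\|_F\le\|\bar\tau-\tau\|_F\le\frac\epsilon4.\tag{14}$$

The total $M+M_1$ is bounded by (6). A round costs $M\,\mathrm{poly}(D)$ operations. We abort if the number of rounds exceeds $100$ times the bound of Lemma 1. The time is then always polynomial, and the success probability is at least $0.69$. By (5), the outputs have bond dimensions at most $\chi^2$ and $\chi$.

**Step 2: Parts (i) and (ii).** Define $\mathcal E(O)=O-K^\dagger KOK^\dagger K$. This is a PSD contraction for the Frobenius inner product. Its seminorm satisfies
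$$\|O\|_{\mathcal E}^2:=\langle O,\mathcal E(O)\rangle=\|O\|_F^2-\|KOK^\dagger\|_F^2\ge\max\big\{\|E^{1/2}O\|_F^2,\|E^{1/2}O^\dagger\|_F^2\big\}.$$
We have $\rho-\widetilde\rho=\mathcal E(\rho)=E\rho+(I-E)\rho E$. Apply Cauchy–Schwarz, and then Lemma 4 to $O$ and $O^\dagger$:
$$|\langle O,\rho-\widetilde\rho\rangle|\le\|\rho^{1/2}EO\|_F+\|\rho^{1/2}EO^\dagger\|_F\le2\delta\|O\|_{\mathcal E}.\tag{15}$$
The operators $\sigma^{1/2}\rho^{1/2}$ and $\sigma^{1/2}(I-E)\rho^{1/2}$ have trace norm at most one. Hence
$$|\langle\sigma,\rho-\widetilde\rho\rangle|\le2\|\rho^{1/2}E\sigma^{1/2}\|\le2\delta.\tag{16}$$
Together with (14), these bounds prove the first inequalities in (i) and (ii).

For any operator $O$, the relation $\mathcal E^2\preceq\mathcal E$ gives
$$\|\rho-\widetilde\rho\|_F^2\le\|\rho\|_{\mathcal E}^2=\|\rho-O\|_{\mathcal E}^2+2\operatorname{Re}\langle O,\rho-\widetilde\rho\rangle-\|O\|_{\mathcal E}^2 .$$
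If $O$ has bond dimension at most $k$, then (15) bounds the right side by $\|\rho-O\|_F^2+4\delta^2$. If $O=\sigma$, then (16) bounds it by $\|\rho-\sigma\|_F^2+4\delta$. Taking square roots and using (14) proves the second inequalities.

**Step 3: Part (iii).** Let $\phi$ attain $\mathrm{OPT}_k(\rho)$, and put $\ell=\phi^\dagger E\phi=1-\|K\phi\|^2$. Apply Lemma 4 to $O=\phi e^\dagger$, where $e$ is a unit product vector. This gives $\|\rho^{1/2}E\phi\|\le\delta\sqrt\ell$, and so
$$\|\rho^{1/2}\phi\|\le\|\rho^{1/2}K^\dagger\|\sqrt{1-\ell}+\delta\sqrt\ell\le\sqrt{\|\tau\|+\delta^2}.$$
The vector normalized in (5) has norm at most one. By (14),
$$\widehat\psi^\dagger\rho\,\widehat\psi\ge w_1^\dagger\tau w_1\ge\|\tau\|-\frac{\epsilon^2}2\ge\mathrm{OPT}_k(\rho)-\delta^2-\frac{\epsilon^2}2 .$$
Since $\delta\le\epsilon/4$, this proves Theorem 1. $\blacksquare$

**Proof of Corollary 1.** We use [6, Theorem 2.5]. Given an explicit unit MPS, that result finds a unit MPS of bond dimension at most $k$ whose squared overlap with it is within $\epsilon$ of the maximum. For fixed $d,k,\epsilon$, the time is polynomial in $n$ and in the bond dimension of the input. We follow the reduction to pure targets in [6, Section 2.2].

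Let $\rho'$ be the part of $\widehat\rho$ with eigenvalues at least $\epsilon$. If it is zero, then $\mathrm{OPT}_k(\rho)\le2\epsilon$ and any product state suffices. Otherwise its range has dimension at most $1/\epsilon$ and consists of explicit MPSs of bond dimension at most $\chi$. We have
$$\phi^\dagger\rho'\phi=\max_v\big|\phi^\dagger\rho'^{1/2}v\big|^2,$$
where $v$ runs over the unit vectors in this range. Run the cited algorithm on the normalization of $\rho'^{1/2}v$ for each $v$ in an $\epsilon$-net. Return the output with the largest value of $\phi^\dagger\rho'\phi$.

Theorem 1(ii) loses $2\epsilon$, the eigenvalue cutoff loses $\epsilon$, the net loses $2\epsilon$, and the optimizer loses $\epsilon$. The total is $6\epsilon$. $\blacksquare$

## Appendix F: Proof of Theorem 2

**Step 1: A large subspace of MPSs.** Let $k_0=\lfloor k/4\rfloor$ and $\ell=\lceil\log_dk_0\rceil$. Fix a set of $k_0$ strings of length $\ell$ over $\{0,\dots,d-1\}$. Consider the basis vectors $|x,z,x'\rangle$ in which $x$ and $x'$ belong to this set, and $z$ has length $n-2\ell$ and at most one nonzero symbol.

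Every vector in their span has bond dimension at most $2k_0$. Indeed, across a cut inside $x$ or $x'$, its coefficient matrix has at most $k_0$ nonzero rows or at most $k_0$ nonzero columns. Across any other cut, $z$ vanishes on one side, so the matrix is supported on the union of $k_0$ rows and $k_0$ columns.

Let $e$ be one of these basis vectors with $z=0$, and let $V$ be the span of those with $z\ne0$. Then
$$p:=\dim V=k_0^2(d-1)(n-2\ell)=\Omega(ndk^2),\qquad p\ge2 .$$

**Step 2: Each guarantee identifies a vector of $V$.** Let $\phi$ be a uniform unit vector in $V$, and take
$$\rho=\psi\psi^\dagger,\qquad \psi=\sqrt{1-a}\,e+\sqrt a\,\phi .$$
We show that, for a suitable $a$, each guarantee yields a unit vector $w\in V$ with $|w^\dagger\phi|^2\ge19/20$. Let $P_V$ be the projector onto $V$.

For (iii), take $a=1$ and normalize $P_V\widehat\psi$.

For (ii), take $a=1$. Either inequality implies $|v^\dagger(\widehat\rho-\rho)v|\le2\sqrt\epsilon$ for all unit $v\in V$. A maximizer $w$ of $\operatorname{Re}v^\dagger\widehat\rho\,v$ over these vectors satisfies $|w^\dagger\phi|^2\ge1-4\sqrt\epsilon\ge19/20$.

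For (i), take $a=1/100$. In the first inequality, use $O=ve^\dagger$ for $v\in V$. In the second, use $O=\rho-a\phi\phi^\dagger$. The latter has the form $ev^\dagger+ve^\dagger$ with $v\in V\oplus\mathbb Ce$, so its bond dimension is at most $4k_0\le k$. In either case,
$$\big\|P_V\widehat\rho\,e-\sqrt{a(1-a)}\,\phi\big\|\le a+\epsilon\le\frac1{50}.$$
The normalization $w$ of $P_V\widehat\rho\,e$ then satisfies $1-|w^\dagger\phi|^2\le50^{-2}/(a(1-a))<1/20$.

**Step 3: Counting.** We finish with the standard symmetric-subspace argument (see [17]). Suppose that the procedure uses $M$ copies. All the inputs $\psi^{\otimes M}$ lie in the symmetric subspace over $V\oplus\mathbb Ce$, which has dimension $\binom{M+p}p$. The probability of any set of outcomes is at most the trace of its measurement operator on this subspace. For fixed $w$, the set of $\phi$ with $|w^\dagger\phi|^2\ge19/20$ has measure $20^{-(p-1)}$. Averaging the success probability over $\phi$ gives
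$$\frac23\le\binom{M+p}p\,20^{-(p-1)}\le\Big(\frac{2.72\,(M+p)}p\Big)^p\,20^{-(p-1)} .$$
Since $p\ge2$, it follows that $2.72(M+p)/p\ge20/\sqrt{30}$. Hence $M\ge p/3=\Omega(ndk^2)$. $\blacksquare$
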